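# The Size of the Eliminated Variable in the Non-Strict Projection Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-strict projection lemma decides whether $Q+U^\top XV+V^\top X^\top U\succeq 0$ has a solution $X$, but not how large a solution must be. Testing the inequality on one vector at a time gives a lower bound, which is finite exactly when the conditions of the lemma hold. For real $n\times n$ variables, we determine the norms for which this bound is correct up to a factor independent of the data and of $n$. Up to uniform equivalence, they are the induced norms whose two vector norms satisfy an inequality between singular values and column lengths. Every such norm is within a factor $O(\log n)$ of a weighted spectral norm. This factor cannot be replaced by a constant, as we show with norms derived from Tsirelson's space. We also characterize the pairs of infinite-dimensional real Banach spaces on which the lemma holds with a uniform bound, and these include non-Hilbert spaces.

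## I. Introduction

Many controller synthesis methods based on linear matrix inequalities (LMIs) first remove a matrix variable by the projection lemma and reconstruct it afterwards [1], [2]. This variable is typically a gain or a slack variable, so its size matters. Consider

$$L(X):=Q+U^\top XV+V^\top X^\top U\succeq 0, \tag{1}$$

where $Q\in\mathbb S^p$ and $U,V\in\mathbb R^{n\times p}$ are given and $X\in\mathbb R^{n\times n}$ is unknown. Meijer, Holicki, van den Eijnden, Scherer and Heemels settled feasibility with their non-strict projection lemma (NSPL).

**Lemma 1** ([3, Theorem 1 and Remark 1]). *The LMI (1) is feasible if and only if $\xi^\top Q\xi\ge0$ on $\ker U\cup\ker V$, and $Q\xi=0$ for every $\xi\in\ker U\cap\ker V$ with $\xi^\top Q\xi=0$.*

The second condition, called the coupling condition, can be read as a statement about size. Fix a norm $\nu$ on $\mathbb R^{n\times n}$ and, with $\min\emptyset=\infty$, put

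$$\gamma=\min\{\nu(X)\mid L(X)\succeq0\},\qquad \hat\gamma=\sup_{\xi}\,\min\{\nu(X)\mid \xi^\top L(X)\xi\ge0\}.$$

Clearly $\hat\gamma\le\gamma$. If $\hat\gamma<\infty$, then $\xi^\top Q\xi\ge-c\|U\xi\|\|V\xi\|$ for some $c$, which gives the first condition of Lemma 1. For $\xi$ as in the coupling condition, this bound at $\xi+t\eta$ gives $2t\,\eta^\top Q\xi\ge-O(t^2)$ for every $\eta$, so $Q\xi=0$. Thus, by the NSPL, $\gamma$ and $\hat\gamma$ are finite together.

We ask for which norms they are also comparable. Let $\kappa(\nu)\ge1$ be the least constant such that

$$\gamma\le\kappa(\nu)\,\hat\gamma\quad\text{for all }p\text{ and all }Q,U,V.$$

The Euclidean case is the starting point.

**Lemma 2.** *Every weighted spectral norm $\nu(X)=\|AXB\|$, with $A,B$ invertible, has $\kappa(\nu)=1$.*

We claim little novelty for Lemma 2. It is a variant of the known splitting of a bilinear form dominated by a sum of two products of Hilbert seminorms, see [4], and its proof uses a choice of basis found in [5]. For operators, one implication of the projection lemma was recently extended in [6]. We know of no earlier study of $\kappa(\nu)$ for general norms.

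One might expect that only norms close to weighted spectral norms have bounded $\kappa$, since related properties of projections and eigenvalues characterize Hilbert space [7], [8]. This expectation turns out to be false, though only by a logarithm. We

- (a) characterize the families of norms on which $\kappa$ is bounded, with estimates independent of $n$;
- (b) show that these norms are within $O(\log n)$ of weighted spectral norms;
- (c) construct such a family whose distance to the weighted spectral norms tends to infinity.

Section II gives an example, Section III states the results, Section IV applies them and Section V concludes. Proofs are collected in the Appendix.

### A. Notation

All spaces are real, and $\mathbb S^p$ is the set of symmetric $p\times p$ matrices. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\rm tr}$ for the trace norm and $e_l$ for the standard unit vectors. Dual norms carry a subscript $*$, with matrices paired by $\operatorname{tr}Y^\top X$.

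Two norms are *$D$-equivalent* if $c\nu_1\le\nu_2\le cD\nu_1$ for some $c>0$. For matrix norms, the definition of $\kappa$ then gives

$$\kappa(\nu_1)\le D\,\kappa(\nu_2). \tag{2}$$

Let $d(\nu)$ be the infimum of all $D$ for which $\nu$ is $D$-equivalent to a weighted spectral norm. For a norm $\alpha$ on $\mathbb R^n$, define $d(\alpha)$ in the same way using inner product norms.

## II. Motivating example

Suppose that each entry of $X$ is to be bounded, so $\nu(X)=\max_{i,j}|X_{ij}|$. Take

$$Q=-\tfrac{108}{5}I,\qquad U=\begin{bmatrix}3&1\\3&-1\end{bmatrix},\qquad V=\begin{bmatrix}1&3\\1&-3\end{bmatrix}.$$

The largest value of $2(U\xi)^\top XV\xi$ over $\nu(X)\le1$ is

$$2\|U\xi\|_1\|V\xi\|_1=24\max\{\xi_1^2,\,3|\xi_1\xi_2|,\,\xi_2^2\}\ge\tfrac{108}{5}\|\xi\|^2.$$

Hence $\hat\gamma\le1$. However, $UV^\top=6I$, so taking the trace in (1) gives $\operatorname{tr}X\ge18/5$ and $\gamma\ge9/5$. Lemma 2 therefore does not extend to all norms. Section IV-A shows that the loss for this norm grows at least like $\sqrt n$.

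## III. Main results

Two norms $\alpha,\beta$ on $\mathbb R^n$ induce the matrix norm

$$\nu_{\alpha,\beta}(X)=\max\{u^\top Xv\mid\alpha(u)\le1,\ \beta(v)\le1\},$$

which is the gain of $X$ from $\beta$ to $\alpha_*$. For $S\in\mathbb R^{n\times N}$, define singular values relative to $\alpha$ by the Courant–Fischer formula

$$s_k^\alpha(S)=\min_{\operatorname{codim}\mathcal M<k}\ \max_{c\in\mathcal M,\ \|c\|\le1}\alpha(Sc).$$

These are the approximation numbers of $S$, and they vanish for $k>\operatorname{rank}S$. Let $\sigma(\alpha)$ be the least constant such that

$$\sum_k s_k^\alpha(S)^2\le\sigma(\alpha)^2\sum_{l=1}^N\alpha(Se_l)^2\quad\text{for all }N\text{ and }S. \tag{3}$$

For an inner product norm the two sums are equal, so $\sigma(\alpha)=1$.

**Theorem 1.**

*(i) For all norms $\alpha,\beta$ on $\mathbb R^n$,*

$$\tfrac12\max\{\sigma(\alpha),\sigma(\beta)\}\le\kappa(\nu_{\alpha,\beta})\le1100\,\sigma(\alpha)\sigma(\beta).$$

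*(ii) Every norm $\nu$ on $\mathbb R^{n\times n}$ is $2401\,\kappa(\nu)^5$-equivalent to an induced norm $\nu_{\alpha,\beta}$ with $\sigma(\alpha),\sigma(\beta)\le4802\,\kappa(\nu)^6$.*

Together with (2), this answers our question. The constant $\kappa$ is bounded on a family of norms if and only if they are uniformly equivalent to induced norms with $\sigma(\alpha)$ and $\sigma(\beta)$ bounded. If $\beta$ is Euclidean, then $\kappa(\nu_{\alpha,\beta})$ equals $\sigma(\alpha)$ up to an absolute factor.

The next result shows that this class is larger than the Euclidean one.

**Theorem 2.** *There are norms $\alpha_n$ on $\mathbb R^n$ with $\sigma(\alpha_n)\le84$ and $d(\alpha_n)\to\infty$. The matrix norms $\nu_n=\nu_{\alpha_n,\alpha_n}$ satisfy $\kappa(\nu_n)<10^7$ and $d(\nu_n)\to\infty$.*

**Corollary 1.** *There is an absolute constant $C$ such that every norm $\nu$ on $\mathbb R^{n\times n}$ satisfies*

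$$\kappa(\nu)\le d(\nu)\le C\,\kappa(\nu)^{17}\log(2n).$$

*However, $d(\nu)$ is unbounded over all $n$ and all norms with $\kappa(\nu)\le10^7$.*

**Remark 1.** Estimates like (3), with $\sup_k k\,s_k^\alpha(S)^2$ on the left, are central in Pisier's theory of weak Hilbert spaces [9]. Logarithmic distance bounds and Tsirelson-type examples occur there too. The norms $\alpha_n$ themselves are known: they come from the dual of the 2-convexified modified Tsirelson space [10], [11]. What we prove is that they satisfy the full inequality (3), and that (3) governs the projection lemma.

## IV. Applications

### A. Gain bounds

For $1\le q\le\infty$, write $\delta_q=|1/2-1/q|$.

**Proposition 1.** *If $\nu$ is the gain from $\ell_a^n$ to $\ell_b^n$, then*

$$2^{-3/2}\,n^{\max\{\delta_a,\delta_b\}}\le\kappa(\nu)\le n^{\delta_a+\delta_b}.$$

The order is exact if $a=2$ or $b=2$. In particular, the loss for the energy-to-peak gain is of order $\sqrt n$. The norm in Section II has $a=1$ and $b=\infty$.

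### B. The projection lemma on Banach spaces

We say that a pair $(E,F)$ of real Banach spaces *admits the NSPL* if there is a constant $\kappa$ with the following property. Let $\mathcal Z$ be a vector space, $q$ a quadratic form on $\mathcal Z$, and $U:\mathcal Z\to E$, $V:\mathcal Z\to F$ linear maps with

$$q(\xi)+2\|U\xi\|_E\|V\xi\|_F\ge0\quad\text{for all }\xi.$$

Then some bilinear form $X$ on $E\times F$ of norm at most $\kappa$ satisfies $q(\xi)+2X(U\xi,V\xi)\ge0$ for all $\xi$.

Let $\sigma(E)$ be the supremum of $\sigma$ over the finite-dimensional subspaces of $E$.

**Proposition 2.** *A pair of infinite-dimensional real Banach spaces $(E,F)$ admits the NSPL if and only if $\sigma(E)$ and $\sigma(F)$ are finite. One may then take $\kappa=1100\,\sigma(E)\sigma(F)$.*

### C. Extension of operators

In [3], the NSPL is used to complete partially specified contractions. Proposition 2 similarly yields an extension theorem. Recall that $E$ has *type 2* if $\mathbb E\|\sum_i\pm x_i\|_E^2\le c\sum_i\|x_i\|_E^2$ for some $c$ and all finite families, where the signs are independent and uniform.

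**Corollary 2.** *There is a real Banach space $E$ with an unconditional basis and without type 2 such that $(E,E)$ admits the NSPL. Moreover, every bounded operator from a subspace of $E$ to a Hilbert space extends to $E$, with its norm increased by a factor of at most $10^5$.*

Maurey [12] proved that type 2 permits extension into every space of cotype 2. Milman and Pisier [13] showed that extension into Hilbert spaces forces weak type 2. Casazza and Nielsen [14] showed that, for Banach lattices, extension into all spaces of cotype 2 forces type 2. By Corollary 2, Hilbert targets alone do not suffice for the last conclusion.

## V. Conclusions

The conditions of the NSPL express that a pointwise lower bound on the size of the solution is finite. For real square variables, we characterized the norms for which this bound is accurate up to a dimension-free factor. They lie within a logarithmic factor of the weighted spectral norms, but need not lie within a constant factor. We have not optimized the constants or exponents, and we have not determined the sharp growth in $n$ in Corollary 1.

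## Appendix

### A. Preliminaries

We use three published results.

**Lemma 3** (John [15]). *After a linear change of coordinates, any norm $\beta$ on $\mathbb R^n$ satisfies $\beta\le\|\cdot\|$, and there are vectors $f_i$ and weights $\omega_i>0$ with $\beta_*(f_i)\le1$, $\sum_i\omega_if_if_i^\top=I$ and $\sum_i\omega_i=n$.*

**Lemma 4** (Lindenstrauss–Pełczyński, see [16, Ch. 2]). *If $\sum_i\alpha(SKe_i)^2\le D^2\sum_l\alpha(Se_l)^2$ for all matrices $S,K$ with $\|K\|\le1$, then $d(\alpha)\le D$.*

**Lemma 5** (modified Tsirelson norm [10], [11, Ch. V]). *There is a norm $\|\cdot\|_T$ on finitely supported sequences that is monotone in the absolute values of the entries, has $\|e_i\|_T=1$, is not equivalent to the $\ell_1$ norm, and satisfies*

$$\sum_{l=1}^k\|1_{A_l}x\|_T\le2\|x\|_T$$

*for all $k$ and all pairwise disjoint sets $A_1,\dots,A_k\subset\{k,k+1,\dots\}$.*

We also use the following *reduction* of a pair $A,B$ with equally many columns. Successively pick orthonormal vectors in $\ker A\cup\ker B$ until this is no longer possible. Let the columns of $O$ be an orthonormal basis of their orthogonal complement. Then $AO$ and $BO$ are injective, and $(AO)(BO)^\top=AB^\top$. Recall also that if $AB^\top=A_0B_0^\top$ with all four factors injective, then $A_0=AT$ and $B_0=BT^{-\top}$ for an invertible $T$.

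Put $h(u,v)=\nu_*(uv^\top)$. Then $\hat\gamma\le1$ means that

$$\xi^\top Q\xi+2h(U\xi,V\xi)\ge0\quad\text{for all }\xi. \tag{4}$$

**Lemma 6.** *We have $\kappa(\nu)\le\kappa$ if and only if (4) always implies*

$$\operatorname{tr}Q+2\kappa\,\nu_*(UV^\top)\ge0. \tag{5}$$

*It suffices to check this implication for injective $U$ and $V$.*

*Proof.* Necessity follows by taking the trace in (1). For sufficiency, the minimax theorem gives

$$\max_{\nu(X)\le\kappa}\lambda_{\min}(L(X))=\min_{W\succeq0,\ \operatorname{tr}W=1}\big[\operatorname{tr}QW+2\kappa\,\nu_*(UWV^\top)\big].$$

Condition (4) is inherited by $(W^{1/2}QW^{1/2},UW^{1/2},VW^{1/2})$, so the right-hand side is nonnegative. Since $\gamma$ and $\hat\gamma$ are positively homogeneous in $Q$, we obtain $\kappa(\nu)\le\kappa$.

Finally, the vectors discarded when reducing $U,V$ satisfy $\xi^\top Q\xi\ge0$. Hence (5) for $(O^\top QO,UO,VO)$ implies (5) for $(Q,U,V)$. ∎

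**Lemma 7.** *Let $\alpha$ be a norm on $\mathbb R^n$, let $S\in\mathbb R^{n\times N}$ and write $s_k=s_k^\alpha(S)$.*

*(a) There are orthogonal projections $P_j$, $j\in\mathbb Z$, with mutually orthogonal ranges, such that $S=\sum_jSP_j$ and*

$$\alpha(Sc)\le\sum_j2^{-j}\|P_jc\|,\qquad\operatorname{rank}P_j\le\#\{k\mid s_k>2^{-j-1}\}.$$

*In particular, $\sum_j4^{-j}\operatorname{rank}P_j\le\frac{16}3\sum_ks_k^2$.*

*(b) For $r\le\operatorname{rank}S$, there are orthonormal $o_1,\dots,o_r$ and vectors $f_k$ with $\alpha_*(f_k)=1$, $f_k^\top So_k\ge s_k$, and $f_k^\top So_i=0$ for $i>k$.*

*(c) Suppose that $SS^\top=I=\sum_i\omega_if_if_i^\top$, where $\omega_i>0$ and $\alpha_*(f_i)\le1$. Then $s_k^2\ge(n-k+1)/\sum_i\omega_i$.*

*Proof.* (a) Choose a subspace $\mathcal M_j$ of codimension at most $\#\{k\mid s_k>2^{-j}\}$ on which $\alpha(Sc)\le2^{-j}\|c\|$. The spaces $\mathcal N_j=\bigcap_{i\le j}\mathcal M_i$ decrease from $\mathbb R^N$ to a subspace of $\ker S$. Let $P_j$ project onto $\mathcal N_j\cap\mathcal N_{j+1}^\perp$. The last claim follows by summing $4^{-j}$ over $2^{-j}<2s_k$.

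(b) Let $o_k$ maximize $\alpha(So)$ over the unit vectors orthogonal to $o_1,\dots,o_{k-1}$. The maximum is at least $s_k$. Choose $f_k$ with $\alpha_*(f_k)=1$ and $f_k^\top So_k=\alpha(So_k)$. Then $o_k$ also maximizes the linear function $f_k^\top So$ on that sphere, so this function vanishes at all later $o_i$.

(c) If $P$ projects onto a subspace $\mathcal M$ of codimension less than $k$, then

$$\sum_i\omega_i\|PS^\top f_i\|^2=\operatorname{tr}PS^\top S\ge n-k+1.$$

Each $\|PS^\top f_i\|$ is at most the maximum of $\alpha(Sc)$ on the unit ball of $\mathcal M$. ∎

### B. Proof of Lemma 2

We show that $\xi^\top Q\xi+2\|A\xi\|\|B\xi\|\ge0$ for all $\xi$ implies

$$\operatorname{tr}QW+2\|AWB^\top\|_{\rm tr}\ge0\quad\text{for all }W\succeq0. \tag{6}$$

Lemma 2 then follows from Lemma 6, since the weights can be absorbed into $U$ and $V$.

As in Lemma 6, we may assume that $W=I$ and that $A,B$ are injective. A singular value decomposition gives $AB^\top=A_0B_0^\top$ with $A_0^\top A_0=B_0^\top B_0=\Sigma\succ0$ and $\operatorname{tr}\Sigma=\|AB^\top\|_{\rm tr}$. Write $A=A_0T$ and $B=B_0T^{-\top}$.

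Choose orthonormal bases with $To_i=t_io_i'$ and $t_i>0$. Then $T^{-\top}o_i=o_i'/t_i$, so $\|Ao_i\|\|Bo_i\|=o_i'^\top\Sigma o_i'$. Summing the hypothesis over $\xi=o_i$ gives (6). ∎

### C. Proof of Theorem 1(i)

For $\nu=\nu_{\alpha,\beta}$, we have $h(u,v)=\alpha(u)\beta(v)$ and

$$\nu_*(Y)=\min\Big\{\sum_l\alpha(x_l)\beta(y_l)\ \Big|\ Y=\sum_lx_ly_l^\top\Big\}. \tag{7}$$

**Upper bound.** The idea is to use a different Euclidean norm at each scale, and to split the identity into positive semidefinite pieces adapted to these scales. The splitting is a square-function construction in the spirit of [17].

Let (4) hold with $U,V$ injective. Put $y=\nu_*(UV^\top)>0$ and $\theta=\sigma(\alpha)\sigma(\beta)y$.

*Step 1: the scales.* Take an optimal representation (7) of $UV^\top$, scaled so that $\alpha(x_l)=\beta(y_l)$. Apply (3) to the matrices with columns $x_l$ and $y_l$, and then reduce this pair. Reduction restricts both matrices to a subspace, so it does not increase any $s_k$. We obtain an invertible $T$ such that

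$$S_1=\frac{UT}{\sigma(\alpha)\sqrt y},\qquad S_2=\frac{VT^{-\top}}{\sigma(\beta)\sqrt y}$$

satisfy $\sum_ks_k^\alpha(S_1)^2\le1$ and $\sum_ks_k^\beta(S_2)^2\le1$.

Stack $S_1$ on $S_2$, and give $\mathbb R^{2n}$ the norm $\max\{\alpha(u),\beta(v)\}$. By intersecting subspaces, the number of singular values of the stacked matrix above any threshold is at most the sum of these numbers for $S_1$ and $S_2$. Its squared singular values therefore sum to at most 2.

Apply Lemma 7(a) to the stacked matrix. It is injective, so $\sum_jP_j=I$. Hence

$$R:=\sum_j2^{-j}P_j\succ0,\qquad\operatorname{tr}R^2\le\tfrac{32}3.$$

Let $\omega(t)=\max\{t,1/t\}^{1/4}$ and $D_s=R\,\omega(sR)$ for $s>0$. Since $\sum_j\omega(s2^{-j})^{-2}\le2/(1-2^{-1/2})<7$, the Cauchy–Schwarz inequality bounds both $\alpha(S_1c)$ and $\beta(S_2c)$ by $\sqrt7\|D_sc\|$. Thus

$$\alpha(U\xi)\beta(V\xi)\le7\theta\,\|D_sT^{-1}\xi\|\,\|D_sT^\top\xi\|.$$

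By (4) and (6),

$$\operatorname{tr}QW\ge-14\theta\,\|D_sT^{-1}WTD_s\|_{\rm tr}\quad\text{for all }W\succeq0,\ s>0. \tag{8}$$

*Step 2: the splitting.* Let $H\succ0$ solve the Lyapunov equation

$$HTT^\top+TT^\top H=2TRT^\top,$$

and put $Z=T^{-1}HT$. Then $Z+Z^\top=2R$. Moreover, $\|Z\|_F^2+\operatorname{tr}Z^2=2\operatorname{tr}R^2$ and $\operatorname{tr}Z^2=\operatorname{tr}H^2\ge0$, so

$$\|Z\|_F^2\le2\operatorname{tr}R^2. \tag{9}$$

Let $\psi(t)=t/(1+t)^2$. The matrices $W_s=6\psi(sH)^2\succeq0$ satisfy $\int_0^\infty W_s\,ds/s=I$ and $T^{-1}W_sT=6\psi(sZ)^2$. Inserting $W_s$ in (8) and integrating gives

$$\operatorname{tr}Q\ge-84\,\theta\int_0^\infty\|D_s\psi(sZ)\|_F\,\|D_s\psi(sZ^\top)\|_F\,\frac{ds}s. \tag{10}$$

*Step 3: the estimate.* Put $\Phi=(I+sZ)^{-1}$. The identity

$$\|(I+sZ)x\|^2=\|x\|^2+2s\,x^\top Rx+s^2\|Zx\|^2$$

shows that $\|\Phi\|\le1$, $\|sZ\Phi\|\le1$ and $2s\,\Phi^\top R\Phi\preceq I$. Let $e$ be a unit eigenvector of $R$ with eigenvalue $r$. Since $\psi(sZ)=sZ\Phi^2=\Phi(sZ\Phi)$,

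$$\|e^\top\psi(sZ)\|^2\le\min\Big\{s^2\|e^\top Z\|^2,\ \frac1{2sr}\Big\}.$$

Using the first bound for $sr\le1$ and the second for $sr>1$, we find

$$\int_0^\infty r^2\omega(sr)^2\|e^\top\psi(sZ)\|^2\,\frac{ds}s\le\tfrac23\|e^\top Z\|^2+r^2.$$

Summing over an orthonormal eigenbasis and using (9) yields

$$\int_0^\infty\|D_s\psi(sZ)\|_F^2\,\frac{ds}s\le\tfrac73\operatorname{tr}R^2.$$

The same estimate holds for $Z^\top$. By (10) and Cauchy–Schwarz,

$$\operatorname{tr}Q\ge-84\cdot\tfrac73\cdot\tfrac{32}3\,\theta\ge-2200\,\theta.$$

Lemma 6 now gives the upper bound.

**Lower bound.** We first derive a triangular estimate, modeled on Arveson's distance formula [18]. It holds for every norm $\nu$.

**Lemma 8.** *Let $x_1,\dots,x_r$ and $y_1,\dots,y_r$ be two linearly independent families. Suppose that $\nu(X_k)\le1$, and that $x_i^\top X_ky_j=0$ whenever $i\ge k\ge j$ and $(i,j)\ne(k,k)$. Then*

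$$\sum_k|x_k^\top X_ky_k|\le\kappa(\nu)\,\nu_*\Big(\sum_kx_ky_k^\top\Big).$$

*Proof.* Put $b_k=|x_k^\top X_ky_k|$, fix $\varepsilon>0$ and let $Q=2\varepsilon I-2\operatorname{diag}(b_k)$. Let $U$ have columns $\lambda^kx_k$ and let $V$ have columns $\lambda^{-k}y_k$. We claim that (4) holds for some $\lambda>0$.

Otherwise, along a sequence $\lambda\to\infty$, there are unit vectors $\xi$ for which $C_{ij}=\lambda^{i-j}\xi_i\xi_j$ satisfies

$$\nu_*\Big(\sum_{i,j}C_{ij}x_iy_j^\top\Big)\le\sum_kb_kC_{kk}-\varepsilon. \tag{11}$$

The matrices $x_iy_j^\top$ are independent, so the matrices $C$ are bounded. A limit point is lower triangular, has rank one and trace one, and satisfies (11). It therefore has a single nonzero diagonal entry $C_{kk}=1$, and $C_{ij}=C_{ik}C_{kj}$ vanishes unless $i\ge k\ge j$. Pairing with $\pm X_k$ shows that the left side of (11) is at least $b_k$, a contradiction.

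Now apply (5) and let $\varepsilon\to0$. ∎

Return to $\nu=\nu_{\alpha,\beta}$. Changes of coordinates do not affect $\kappa$, so take $\beta$ as in Lemma 3. Let $S\ne0$ and $r=\min\{\lceil n/2\rceil,\operatorname{rank}S\}$. Take $o_k,f_k$ from Lemma 7(b), and put $t_k=f_k^\top So_k>0$.

By Lemma 7(c), $s_k^\beta(I)\ge2^{-1/2}$ for $k\le r$. Apply Lemma 7(b) to $I$ and $\beta$, and reverse the order. This gives orthonormal $o_k'$ and vectors $g_k$ with $\beta_*(g_k)=1$, $g_k^\top o_k'\ge2^{-1/2}$, and $g_k^\top o_j'=0$ for $j<k$.

The families $x_k=So_k$ and $y_k=t_ko_k'$ are independent by triangularity, and Lemma 8 applies with $X_k=f_kg_k^\top$. With $K=\sum_kt_ko_ko_k'^\top$, it gives

$$2^{-1/2}\|K\|_F^2\le\kappa(\nu)\,\nu_*(SK)\le\kappa(\nu)\Big(\sum_l\alpha(Se_l)^2\Big)^{1/2}\|K\|_F.$$

The last step uses (7) for $SK=\sum_l(Se_l)(K^\top e_l)^\top$. Since the singular values decrease,

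$$\sum_ks_k^\alpha(S)^2\le2\sum_{k\le r}t_k^2=2\|K\|_F^2\le4\kappa(\nu)^2\sum_l\alpha(Se_l)^2.$$

Thus $\sigma(\alpha)\le2\kappa(\nu)$. Transposing $X$ gives the same bound for $\beta$. ∎

### D. Proof of Theorem 1(ii)

Write $\kappa=\kappa(\nu)$, which is finite by Lemma 2 and (2). We claim that

$$h(u,v')\,h(u',v)\le49\kappa^2\,h(u,v)\,h(u',v'). \tag{12}$$

If $u,u'$ or $v,v'$ are dependent, this follows from homogeneity. Otherwise, rescale the four vectors so that $h(u,v)=h(u',v')=1$ and $h(u,v')=h(u',v)=a$. Put $w=u+u'$, and consider the convex set

$$\mathcal C=\{(w^\top Xv,\ w^\top Xv')\mid\nu(X)\le1\}.$$

Let $(z,z')\in\mathcal C$ come from $X$, with $zz'\ne0$. Apply Lemma 8 with

$$x_1=u,\quad y_1=\frac vz-\frac{v'}{z'},\quad x_2=w,\quad y_2=\frac{v'}{z'},\quad X_1=0,\quad X_2=X.$$

Since $\sum_kx_ky_k^\top=uv^\top/z+u'v'^\top/z'$, it gives $1\le\kappa(1/|z|+1/|z'|)$. Hence $\min\{|z|,|z'|\}\le2\kappa$ throughout $\mathcal C$.

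On the other hand, $h(w,v)$ and $h(w,v')$ are at least $a-1$. So $\mathcal C$ contains a point with $z\ge a-1$ and a point with $z'\ge a-1$. If $a-1>2\kappa$, both coordinates of their midpoint are at least $(a-1-2\kappa)/2$. In either case $a\le6\kappa+1\le7\kappa$, which proves (12).

Fix $u_0,v_0$ with $h(u_0,v_0)=1$, and define

$$\alpha(u)=\frac{h(u,v_0)}{49\kappa^2},\qquad\beta(v)=h(u_0,v).$$

Two applications of (12) give

$$\alpha(u)\beta(v)\le h(u,v)\le2401\kappa^4\,\alpha(u)\beta(v).$$

The right inequality implies $\nu_{\alpha,\beta}\le2401\kappa^4\nu$. If $\nu_{\alpha,\beta}(X_0)\le1$, the left inequality shows that

$$\begin{bmatrix}0&X-X_0\\(X-X_0)^\top&0\end{bmatrix}\succeq0$$

is an instance of (1) that satisfies (4). Its only solution is $X_0$, so $\nu(X_0)\le\kappa$. The two norms are therefore $2401\kappa^5$-equivalent. The bounds on $\sigma(\alpha)$ and $\sigma(\beta)$ follow from (2) and part (i). ∎

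### E. Proof of Theorem 2

*Step 1: construction.* With $\|\cdot\|_T$ from Lemma 5, let

$$\mathcal W=\{w\in\mathbb R^n_{\ge0}\mid w^\top\mu\le\|\mu\|_T\text{ for all }\mu\in\mathbb R^n_{\ge0}\}.$$

This set is compact and convex, contains each $e_i$, lies in $[0,1]^n$, and is closed under decreasing entries within $\mathbb R^n_{\ge0}$.

For $w^1,\dots,w^k\in\mathcal W$, we have $\frac121_{[k,\infty)}\max_lw^l\in\mathcal W$, where the maximum is entrywise. Indeed, partition the coordinates $i\ge k$ according to which $w^l$ is largest, and apply Lemma 5. Six iterations show that the maximum $\bar w$ of $k^6$ elements of $\mathcal W$ satisfies

$$1_{[k,\infty)}\bar w\in64\,\mathcal W,\qquad\text{and hence}\qquad\bar w\in(k+64)\mathcal W. \tag{13}$$

Put $\|x\|_w^2=\sum_ix_i^2/w_i$, with $0/0=0$ and $t/0=\infty$ for $t>0$. Define

$$\alpha(x)=\alpha_n(x)=\min_{w\in\mathcal W}\|x\|_w.$$

This is a norm, because $\|x\|_w^2$ is jointly convex in $(x,w)$. Also $\alpha(e_i)=1$.

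For a probability vector $\mu$ and any choice of signs, Cauchy–Schwarz gives

$$\alpha\Big(\sum_i\pm\sqrt{\mu_i}\,e_i\Big)^2\ge\min_{w\in\mathcal W}\frac1{w^\top\mu}\ge\frac1{\|\mu\|_T}. \tag{14}$$

By the parallelogram law, the average of the left side over the signs is at most $d(\alpha)^2$. By Lemma 5, $\|\mu\|_T$ can be made arbitrarily small when $n$ is large. Hence $d(\alpha_n)\to\infty$.

For fixed $g\ne0$, we have $\nu_n(fg^\top)=\alpha_*(f)\alpha_*(g)$, whereas a weighted spectral norm of $fg^\top$ is an inner product norm in $f$. Thus $d(\nu_n)\ge d(\alpha_*)=d(\alpha)$. By Theorem 1(i), it remains to prove $\sigma(\alpha)\le84$.

*Step 2: sampling.* We use Maurey's empirical method. Normalize $\sum_l\alpha(Se_l)^2=1$ and write $s_k=s_k^\alpha(S)$, so that $s_k\le1$.

Let $x$ equal $Se_l/\alpha(Se_l)$ with probability $\alpha(Se_l)^2$. Then $\mathbb E\,xx^\top=SS^\top$. Attach to each value of $x$ a weight $w\in\mathcal W$ with $\|x\|_w=1$.

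For independent copies $x_1,\dots,x_m$, let $\bar w$ be the maximum of their weights, and put $z_l=\operatorname{diag}(\bar w)^{-1/2}x_l$. Coordinates where $\bar w$ vanishes are set to zero. Then $\|z_l\|\le1$. Let $G_m$ be the Gram matrix of $z_1,\dots,z_m$.

For $j\ge0$, put $m_j=64^j$ and $\lambda_j=16^j$. Let $N_j$ be the random number of eigenvalues of $G_{m_j}$ above $\lambda_j$. We claim that, for $j\ge1$,

$$n_j:=\#\{k\mid s_k>14\cdot2^{-j}\}\le2^j+2\,\mathbb EN_j. \tag{15}$$

Write $m=m_j$ and $\hat S=m^{-1/2}[x_1\ \cdots\ x_m]$. By convexity of $\mathcal W$, the formula

$$\|\Delta\|_\star=\min\{t\ge0\mid-t\operatorname{diag}(w)\preceq\Delta\preceq t\operatorname{diag}(w)\text{ for some }w\in\mathcal W\}$$

defines a norm on $\mathbb S^n$. Symmetrization with independent signs $\epsilon_l$, followed by (13) with $k=2^j$, gives

$$\begin{aligned}\mathbb E\|SS^\top-\hat S\hat S^\top\|_\star&\le\frac2m\,\mathbb E\Big\|\sum_l\epsilon_lx_lx_l^\top\Big\|_\star\\&\le\frac{2(2^j+64)}m\,\mathbb E\Big\|\sum_l\epsilon_lz_lz_l^\top\Big\|_F\le\frac{2(2^j+64)}{\sqrt m}\le66\cdot4^{-j}.\end{aligned}$$

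With probability at least $1/2$, there is therefore a $w'\in\mathcal W$ such that

$$SS^\top\preceq\hat S\hat S^\top+132\cdot4^{-j}\operatorname{diag}(w'). \tag{16}$$

Let $P$ project onto the vectors $c$ that are orthogonal to the eigenvectors counted by $N_j$, and for which $\hat Sc$ vanishes in the coordinates below $2^j$. Then $\operatorname{rank}(I-P)\le2^j+N_j$. By (13),

$$\alpha(\hat SPc)\le8\|\hat SPc\|_{\bar w}\le8\cdot2^{-j}\|c\|.$$

If (16) holds, then

$$S=\big[\hat S(I-P)\quad\hat SP\quad\sqrt{132}\,2^{-j}\operatorname{diag}(w')^{1/2}\big]K$$

for some $K$ with $\|K\|\le1$. The contribution of the first block vanishes on a subspace of codimension at most $2^j+N_j$. On that subspace,

$$\alpha(Sc)\le\sqrt{64+132}\;2^{-j}\|c\|=14\cdot2^{-j}\|c\|.$$

Thus $n_j\le2^j+N_j$ with probability at least $1/2$, which proves (15).

*Step 3: summing over the scales.* Bounding each $\mathbb EN_j$ separately would lose a logarithm. We avoid this by means of the leave-one-out error of ridge regression,

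$$\rho(m,\lambda)=\min_{c}\Big\{\Big\|x_1-\sum_{l=2}^mc_lx_l\Big\|_{\bar w}^2+\lambda\|c\|^2\Big\}\in[0,1].$$

Put $\tau(m,\lambda)=\mathbb E\rho(m,\lambda)$. For every integer $b\ge1$,

$$\tau(bm,b\lambda)\le\tau(m,\lambda). \tag{17}$$

To see this, choose $b$ disjoint groups of $m-1$ samples among $x_2,\dots,x_{bm}$. Solve the problem defining $\rho(m,\lambda)$ for $x_1$ and each group, and average the $b$ approximations of $x_1$. The new penalty equals the average of the old penalties. The weight $\bar w$ of the full sample dominates that of each group together with $x_1$, so its norm is no larger. By convexity, the new squared residual is at most the average of the old ones. Taking expectations proves (17).

Next, with $\rho=\rho(m,\lambda)$,

$$\rho+\lambda=\min_{c_1=1}c^\top(G_m+\lambda I)c=\frac1{[(G_m+\lambda I)^{-1}]_{11}}.$$

It follows that

$$[\lambda G_m(G_m+\lambda I)^{-1}]_{11}=\frac{\lambda\rho}{\lambda+\rho}\in[\rho-1/\lambda,\ \rho].$$

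Let $g_1,\dots,g_m$ be the eigenvalues of $G_m$. Exchangeability of the samples gives

$$\tau(m,\lambda)-\frac1\lambda\le\mathbb E\,\frac1m\sum_i\frac{\lambda g_i}{\lambda+g_i}\le\tau(m,\lambda). \tag{18}$$

The difference

$$\frac{4\lambda g}{4\lambda+g}-\frac{\lambda g}{\lambda+g}=\frac{3\lambda g^2}{(4\lambda+g)(\lambda+g)}$$

is nonnegative for $g\ge0$, and at least $3\lambda/10$ for $g\ge\lambda$. Since $(m_j,4\lambda_j)=64(m_{j-1},\lambda_{j-1})$, inequalities (18) and (17) yield

$$\begin{aligned}\tfrac3{10}\,4^{-j}\,\mathbb EN_j&\le\tau(m_j,4\lambda_j)-\tau(m_j,\lambda_j)+16^{-j}\\&\le\tau(m_{j-1},\lambda_{j-1})-\tau(m_j,\lambda_j)+16^{-j}.\end{aligned}$$

The right side telescopes, so $\sum_{j\ge1}4^{-j}\mathbb EN_j\le\frac{10}3\cdot\frac{16}{15}<4$. By (15), $\sum_{j\ge1}4^{-j}n_j\le9$.

Finally, each nonzero $s_k$ lies in $(14\cdot2^{-j},\,28\cdot2^{-j}]$ for some $j\ge1$. Hence $\sum_ks_k^2\le28^2\cdot9=84^2$. ∎

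### F. Proof of Corollary 1

The lower bound on $d(\nu)$ follows from Lemma 2 and (2), and the last assertion follows from Theorem 2.

For the upper bound, normalize $\sum_ks_k^\alpha(S)^2=1$ and take $P_j$ from Lemma 7(a). Then $P_j=0$ for $j<0$, and $\operatorname{rank}P_j\le n$. If $\|K\|\le1$, Minkowski's inequality gives

$$\Big(\sum_i\alpha(SKe_i)^2\Big)^{1/2}\le\sum_{j\ge0}2^{-j}\sqrt{\operatorname{rank}P_j}\le\sqrt{\tfrac{16}3\log_2(2n)}+2.$$

Here we used Cauchy–Schwarz for $j\le\log_2n$ and a geometric series for the other terms. By (3) and Lemma 4, $d(\alpha)\le5\sigma(\alpha)\sqrt{\log_2(2n)}$. Now combine $d(\nu_{\alpha,\beta})\le d(\alpha)d(\beta)$ with Theorem 1(ii). ∎

### G. Proof of Proposition 1

The upper bound follows from $\kappa(\nu)\le d(\nu)$ and $d(\ell_q^n)\le n^{\delta_q}$. Conjugate exponents have the same $\delta_q$. By Theorem 1(i), it therefore suffices to show $\sigma(\ell_q^n)^2\ge n^{2\delta_q}/2$. We use Lemma 7(c).

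For $q\le2$, take $S=I$, and let the $f_i$ be all sign vectors multiplied by $n^{1/q-1}$, with equal weights of total $n^{2-2/q}$. Then $\sum_ks_k^2\ge n^{2/q}/2$, while the column sum in (3) equals $n$.

For $q\ge2$, take $f_i=e_i$ and $\omega_i=1$, and let the columns of $S$ be all sign vectors multiplied by $2^{-n/2}$. Then $\sum_ks_k^2\ge n/2$, while the column sum equals $n^{2/q}$. ∎

### H. Proofs of Proposition 2 and Corollary 2

Suppose that $(E,F)$ admits the NSPL. Restricting bilinear forms shows that every pair of subspaces of equal finite dimension admits it with the same constant. Theorem 1(i) gives $\sigma(E),\sigma(F)\le2\kappa$.

Conversely, consider finite-dimensional subspaces $\mathcal Z_0\subset\mathcal Z$, $E_0\subset E$ and $F_0\subset F$ with $U\mathcal Z_0\subset E_0$, $V\mathcal Z_0\subset F_0$ and $\dim E_0=\dim F_0$. Theorem 1(i) provides a bilinear form on $E_0\times F_0$, of norm at most $1100\,\sigma(E)\sigma(F)$, that solves the inequality on $\mathcal Z_0$. These triples are directed by inclusion and exhaust the three spaces. The pointwise limit of the forms along an ultrafilter refining this order is the required $X$. This proves Proposition 2.

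The norms $\alpha_n$ are compatible with appending zero coordinates. Let $E$ be the completion of the finitely supported sequences in the resulting norm. The vectors $e_i$ form an unconditional basis. By (14), $E$ does not have type 2. Theorem 2 and density give $\sigma(E)\le84$, so $(E,E)$ admits the NSPL.

Finally, let $A:E_1\to\mathcal H$ be a contraction from a subspace of $E$ to a Hilbert space, which we may take to be infinite-dimensional. Apply Proposition 2 to $(E,\mathcal H)$, with $\mathcal Z=E_1\times\mathcal H$, the coordinate maps as $U,V$, and $q(u,v)=-2\langle Au,v\rangle$. We obtain a bilinear form $X$ of norm at most $1100\cdot84<10^5$ with $X(u,v)\ge\langle Au,v\rangle$ on $\mathcal Z$. Replacing $v$ by $-v$ gives equality, so the operator represented by $X$ extends $A$. ∎
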